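# The Hölder Threshold 1/3 for Identifying Latent Feedback with Nearly Isometric Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent flow models of single-cell snapshots read gene regulation from a feedback matrix $\mathbf B$, the negative population average of the Jacobian of the latent velocity. Sun and Zhang showed that $\mathbf B$ is identifiable up to rotation when the decoder is exactly isometric and the velocity has least action. Training enforces isometry only approximately, and we determine how far their theorem survives.

Fix a reference model in dimension $d\ge2$ with an isometric decoder, a time-independent gradient velocity, and compactly supported densities with smooth fourth roots. Assume that some orbit through the population leaves the region it occupies. Consider all least-action models with the same snapshots and decoder image whose decoder metric is $\varepsilon$-close to Euclidean, with a fixed bound on its $\alpha$-Hölder seminorm. We prove that the worst-case error in $\mathbf B$ is infinite for $\alpha\le1/3$, of exact order $\varepsilon^{3-1/\alpha}$ for $1/3<\alpha\le1/2$, and $O(\varepsilon)$ for larger $\alpha$. At and below the threshold, every symmetric matrix with the correct trace is a limit of feedback matrices of such models, even when all cell trajectories are known.

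## 1 Introduction

Recovering gene regulation from unpaired snapshots requires both a latent state and a law of motion for it. The scIFLF model of Sun and Zhang [1] obtains both from two structural assumptions. An isometric decoder fixes the latent coordinates up to a similarity, and least action fixes the velocity $v$. The matrix $\mathbf B=-\mathbb E[Dv]$ is then identifiable up to orthogonal conjugation, and it is lifted to a gene regulatory network (GRN) through the decoder Jacobian.

In practice isometry is a penalty in the loss, so it holds only approximately. For latent *states* this is harmless, since nearly isometric decoders recover them up to nearly rigid motions [2, 3]. One might expect the same for $\mathbf B$. It is an average, and one integration by parts removes its derivative from $v$.

That expectation is false. The derivative then falls on the latent density, which contains the Jacobian determinant of the change of coordinates. A ripple of amplitude $\tau$ and wavelength $\delta$ can contribute $\tau^2/\delta$ to the average. Least action cancels this quadratic term, but a cubic term $\tau^3/\delta$ remains. The balance between these two scales gives the exponent $1/3$.

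Our contributions, for the smooth compactly supported models of Section 3, are as follows. (1) We bound the error in $\mathbf B$ by a cubic integral of the modulus of continuity of the decoder's volume element. (2) Under an exit condition on one orbit, we construct time-independent gradient models with exactly the same trajectories whose decoders become isometric in $C^{1,1/3}$, while $\mathbf B$ changes by any prescribed traceless symmetric matrix in the limit. (3) Under the same condition, we obtain matching upper and lower rates for $1/3<\alpha\le1/2$.

## 2 Related Work

**Isometry and Identifiability.** Horan, Richardson and Weiss [4] used local isometry for disentanglement. Buchholz and Schölkopf [2] made this robust using geometric rigidity [5], and Nelson et al. [3] proved near-identifiability for bi-Lipschitz decoders. These results control the latent coordinates. The closest result on the feedback matrix is [1, Theorem 1], which treats zero distortion. We know of no earlier stability or instability theorem for this matrix. Our counterexamples have vanishing error in the coordinates and their first derivatives, so these guarantees do not transfer to $\mathbf B$.

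**Velocities from Snapshots.** The least-action velocity of a curve of measures is classical [6, 7]. Yi, Balakrishnan and Mena [8] give minimax rates for estimating it in known coordinates. We study a different source of error: the data are exact and the coordinates are slightly uncertain.

**Onsager-Type Thresholds.** Our upper bound borrows the cubic increment estimates of Constantin, E and Titi [9] and Duchon and Robert [10] for the Euler equations, together with renormalization of the continuity equation [11]. Interacting triads of waves on separated scales come from Eyink's example of nonzero energy flux [12]. Our changes of coordinates use classical higher-order averaging [13]. What is new is the appearance of this structure in the mean Jacobian, and its realization by exactly conjugate gradient flows.

## 3 Model

**Latent Dynamics.** Let $d\ge2$ and $t\in[0,1]$. A *model* consists of a smooth embedding $\Phi$ of $\mathbb R^d$ into the observation space, probability densities $\rho_t$, and velocities $v_t$. The last two are smooth in $(t,z)$ and satisfy
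$$\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0 .$$
The model has *least action* if, for every $t$, $v_t$ lies in the $L^2(\rho_t)$-closure of smooth gradients. This is the characterization [7] used in the proof of [1, Theorem 1].

Fix a probability measure $\pi$ on $[0,1]$, for example the uniform measure on the observed times. Put $\rho=\int\rho_t\,\pi(dt)$ and
$$\mathbf B=-\iint Dv_t\,\rho_t\,dz\,\pi(dt).$$
A time-independent $v$ can always be written as $g+\mathbf B(M-z)$. This is the normalized decomposition of [1, Assumption 4].

**Observations.** The data are $p_t=\Phi_\#\rho_t$ for all $t$. Fix a reference model $(\Phi,\rho_t,v)$ with $D\Phi^\top D\Phi=I$. A *competitor* is a least-action model $(\tilde\Phi,\tilde\rho_t,\tilde v_t)$ with the same data and the same decoder image, as in Step 1 of the proof in [1]. Write
$$S=\Phi^{-1}\circ\tilde\Phi,\qquad T=S^{-1},\qquad \tilde G=D\tilde\Phi^\top D\tilde\Phi=DS^\top DS .$$
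Then $\tilde\rho_t=T_\#\rho_t$. The competitor's *distortion* is $\|\tilde G-I\|_\infty$, in operator norm. Its *error*, in Frobenius norm, is
$$\Delta=\min_{Q\in O(d)}|\tilde{\mathbf B}-Q\mathbf BQ^\top| .$$

**Remark 1 (Scale).** A global rescaling of latent space changes neither $\mathbf B$ nor least action. We have used this freedom to set the isometry scale of [1] to one.

## 4 Identifiability Theory

### 4.1 Assumptions & Main Theorems

**Assumption 1 (Regularity).** The reference velocity is $v=\nabla\varphi$ with $\varphi$ smooth and time-independent. Also $\rho_t=\sigma_t^4$, where $\sigma\ge0$ is smooth and compactly supported on $[0,1]\times\mathbb R^d$.

Let $\Sigma$ be the closure of the union of the supports of the $\rho_t$. The condition on $\sigma$ is preserved by the flow, and standard bump functions satisfy it.

**Assumption 2 (Exit).** Some orbit of $v$ contains both a point where $\rho>0$ and a point outside $\Sigma$.

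The orbit may leave forwards or backwards in time. For example, suppose all equilibria in $\Sigma$ are hyperbolic and none is a repeller. An orbit that stays in $\Sigma$ backwards lies on the unstable manifold of one of them. These manifolds have measure zero, so Assumption 2 holds.

**Theorem 1 (Stability).** *Under Assumption 1 there is a constant $C$, depending only on the reference, with the following property. Take any competitor with distortion at most $\varepsilon\le1/(4d)$. Let $j=\sqrt{\det\tilde G}$ and $\omega(s)=\sup_{|x-y|\le s}|j(x)-j(y)|$. Then*
$$\Delta\le C\Big(\varepsilon+\int_0^1\frac{\omega(s)^3}{s^2}\,ds\Big).\tag{1}$$
*Moreover, $\tilde{\mathbf B}$ is symmetric and $|\operatorname{tr}\tilde{\mathbf B}-\operatorname{tr}\mathbf B|\le C\varepsilon$.*

The competitor may be time-dependent and may have different trajectories. Only its volume element enters the integral.

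Let $\mathrm{Sym}_0$ denote the traceless symmetric $d\times d$ matrices.

**Theorem 2 (Flexibility).** *Under Assumptions 1 and 2, for every $H\in\mathrm{Sym}_0$ there is a sequence of competitors, with coordinate changes $S_n$, such that*
$$\|S_n-\mathrm{id}\|_{C^{1,1/3}(\mathbb R^d)}\to0,\qquad \tilde{\mathbf B}_n\to\mathbf B+H .$$
*Each has a smooth time-independent gradient velocity and exactly the same observed cell trajectories as the reference.*

For $0<\alpha\le1$ and $K>0$, let $W_\alpha(\varepsilon,K)$ be the supremum of $\Delta$ over competitors with distortion at most $\varepsilon$ and Hölder seminorm $[\tilde G]_\alpha\le K$.

**Theorem 3 (Sharp threshold and rate).** *Under Assumptions 1 and 2, fix $\alpha$ and $K$. For all sufficiently small $\varepsilon>0$,*
$$W_\alpha(\varepsilon,K)\ \begin{cases}=\infty,&0<\alpha\le1/3,\\ \asymp\varepsilon^{3-1/\alpha},&1/3<\alpha\le1/2,\\ \lesssim\varepsilon,&1/2<\alpha\le1.\end{cases}$$
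*The implied constants depend on $\alpha$, $K$ and the reference.*

The proofs are in Appendix A. The theorems also describe exactly what is identified as the distortion tends to zero with $[\tilde G]_\alpha$ bounded. For $\alpha>1/3$, the possible limits of $\tilde{\mathbf B}$ are the matrices $Q\mathbf BQ^\top$. For $\alpha\le1/3$, they are **all symmetric matrices with the same trace as $\mathbf B$**.

**Remark 2 (Role of least action).** If competitors need not have least action, stability already fails at $\alpha=1/2$ whenever $\rho v\not\equiv0$. This holds even for competitors with the true trajectories (Appendix A.5).

### 4.2 Biological Interpretability: The GRN Readout

Let $J$ be the Jacobian of the gene block of $\Phi$, and suppose it has full column rank on $\Sigma$. Write $J^+=(J^\top J)^{-1}J^\top$. The GRN readout of [1, Equation (8)] is $-J\mathbf BJ^+$.

**Corollary 4.** *For the competitors of Theorem 2, the readout at each observed cell converges to $-J(\mathbf B+H)J^+$, uniformly on $\Sigma$. The gene-expression velocity of every cell is unchanged.*

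*Proof.* At the same observed cell, $\tilde J=J\,DS_n$. The readout is therefore $-J\,DS_n\tilde{\mathbf B}_n(DS_n)^{-1}J^+$, and $DS_n\to I$ uniformly. The trajectories agree by Theorem 2. □

For example, take two genes, $\Phi=\mathrm{id}$, $v(z)=-z$ and a bump as initial density. The true network is $-I$, with no interaction between the genes. Choosing $H=\mp\begin{pmatrix}0&1\\1&0\end{pmatrix}$ gives, in the limit, mutual activation or mutual inhibition. The data are identical, and the isometry penalty $\mathbb E|\tilde G-I|^2$ tends to zero.

This does not contradict [1], whose theorem assumes exact isometry and whose readout explicitly neglects decoder curvature. It shows that a small isometry penalty cannot justify neglecting that curvature.

## 5 Construction

**Triads.** A *triad* consists of three unit vectors $k_1,k_2,k_3$ with sum zero. Their mutual inner products are $-1/2$. The triad is *nonresonant at* $p\in\mathbb R^d$ if $p\cdot k\ne0$ for every nonzero $k$ that is a sum of at most twelve of the vectors $\pm k_c$. With $p_c=p\cdot k_c$, set
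$$f(\vartheta)=\sum_{c=1}^3\cos(k_c\cdot\vartheta),\qquad \Theta(p)=\frac1{8p_1p_2p_3}\sum_{c=1}^3p_c\,k_c\otimes k_c .$$
Since $\sum_cp_c=0$, we have $\Theta(p)\in\mathrm{Sym}_0$.

**Exit tubes.** An *exit tube* for a compact set $A$ is a diffeomorphism $h$ from an open set $O\supset A$ onto a product $\mathcal I\times\Omega$ of an interval and a ball, with two properties:

- $Dh\,v=e_1$ throughout $O$, or $Dh\,v=-e_1$ throughout $O$.
- There is a nonempty open interval $\mathcal J\subset\mathcal I$ with $\inf\mathcal J>\max_Ah_1$ and $h^{-1}(\mathcal J\times\Omega)\cap\Sigma=\emptyset$.

**Proposition 5 (One scale).** *Let $(\varphi,\rho_t)$ satisfy Assumption 1. Let $A_i$ be finitely many disjoint closed balls whose union $A$ has an exit tube. For each $i$, take a smooth function $a_i$ supported in $A_i$ and a triad $(k^i_c)$ that is nonresonant at $v(z)$ for all $z\in A_i$. Put*
$$H(a)=-\sum_i\int\rho\,a_i^3\,\Theta_i(v)\,dz,\qquad \Gamma=\max_i\max_{A_i}|a_i|\sum_c|v\cdot k_c^i|^{-1}.$$
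*For small $\tau>0$ and $\tau^3\le\delta\le\tau^{3/2}$, define*
$$\tilde\varphi(z)=\varphi(z)+\tau\delta\sum_ia_i(z)f_i(z/\delta).$$
*Then there is a smooth diffeomorphism $S$ of $\mathbb R^d$, with inverse $T$, such that:*

1. *$\|S-\mathrm{id}\|_\infty=O(\tau^2)$, $\ \|DS-I\|_\infty\le(\Gamma+1)\tau$, and $\|D^2S\|_\infty\le(\Gamma+1)\tau/\delta$.*
2. *$DS\,\nabla\tilde\varphi=v\circ S$ on $T(\Sigma)$. Hence $\nabla\tilde\varphi$ transports the densities $\tilde\rho_t=T_\#\rho_t$.*
3. *$\tilde{\mathbf B}=\mathbf B+\dfrac{\tau^3}{\delta}\big(H(a)+O(\tau^{1/2})\big)$.*
4. *$A$ has an exit tube for $\nabla\tilde\varphi$ and $T(\Sigma)$.*

*The implied constants do not depend on $\tau$ or $\delta$.*

By item 2, $(\Phi\circ S,\tilde\rho_t,\nabla\tilde\varphi)$ is a competitor with the reference trajectories. Its potential and densities again satisfy Assumption 1, so item 4 allows iteration.

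**Lemma 6 (All directions occur).** *Under Assumptions 1 and 2, for every $H\in\mathrm{Sym}_0$ the data in Proposition 5 can be chosen with $H(a)=H$.*

## 6 Discussion

**Conclusion.** Within the class studied here, approximate isometry identifies the feedback matrix only together with a bound on roughness, and the Hölder threshold is exactly $1/3$. Theorem 1 also says what to control: the small-scale variation of $\det(D\tilde\Phi^\top D\tilde\Phi)$.

If $\tilde G$ is $K$-Lipschitz, (1) gives $\Delta\le C(\varepsilon+\varepsilon^2K)$. An error of order one therefore needs $K\gtrsim\varepsilon^{-2}$. Proposition 5 with $\delta=\tau^3$ attains this order.

**Limitations and Prospects.** The results assume exact population data, mass conservation, compact support and a common decoder image. The lower bounds need the exit condition. We do not claim optimality of the rate for $\alpha>1/2$, and we do not track constants in $d$. The examples show what the data and the isometry penalty fail to exclude. They do not show which solution a particular training algorithm finds.

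# Appendix

## A Details on Identifiability Theory

### A.1 Proof of Theorem 1

We use geometric rigidity [5, Theorem 3.1]. For a ball $\mathcal B\subset\mathbb R^d$ and $T\in H^1(\mathcal B;\mathbb R^d)$, there is $Q\in SO(d)$ with
$$\|DT-Q\|_{L^2(\mathcal B)}\le C_{\mathcal B}\,\|\operatorname{dist}(DT,SO(d))\|_{L^2(\mathcal B)} .$$

The main estimate is the following lemma. Here $\operatorname{curl}U=DU-DU^\top$.

**Lemma 7 (Cubic cancellation).** *Let $j$ be smooth, with $|j-1|\le\eta\le1/4$ and modulus of continuity $\omega$. Let $\varsigma\in C_c^\infty(\mathbb R^d)$, $U\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $q=j^{-1}\operatorname{div}(jU)$. Suppose $\|\varsigma\|_{H^1}$, $\|U\|_2$, $\|\operatorname{curl}U\|_2$ and $\|q\|_2$ are at most $\Lambda$. Then*
$$\Big|\int\varsigma\,(j-1)\,DU\Big|\le C_d\Lambda^2\Big(\eta+\int_0^1\frac{\omega(s)^3}{s^2}\,ds\Big).$$

*Proof.* By homogeneity take $\Lambda=1$.

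**Step 1: Increments of $U$.** Write $\nabla_yF=F(\cdot+y)-F$ and $V=\nabla_yU$. Then
$$\operatorname{div}V=-\operatorname{div}\big((j-1)V+(\nabla_yj)\,U(\cdot+y)\big)+\nabla_y(jq),\qquad \operatorname{curl}V=\nabla_y\operatorname{curl}U .$$
Apply the Helmholtz decomposition and Plancherel's theorem, using $|e^{i\xi\cdot y}-1|\le|\xi||y|$. This gives $\|V\|_2\le\eta\|V\|_2+\omega(|y|)+C|y|$, so
$$\|\nabla_yU\|_2\le C\big(\omega(|y|)+|y|\big).\tag{2}$$

**Step 2: Decomposition into scales.** Fix indices $l,m$. We have
$$\partial_lU_m=R\operatorname{div}U+R'\operatorname{curl}U,$$
where $R$ has Fourier multiplier $\xi_l\xi_m/|\xi|^2$ and $R'$ has a bounded multiplier. The curl term contributes $O(\eta)$ to the integral.

Choose a radial $\kappa\in C_c^\infty$ supported in the unit ball, with $\int_0^\infty s\hat\kappa(s)\,ds=-1$. Put $k=\partial_l\partial_m\kappa$ and $k_s=s^{-d}k(\cdot/s)$. The kernel $k$ is even, and $R=\int_0^\infty k_s*\,ds/s$.

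The part $s>1$ has multiplier $O((1+|\xi|)^{-1})$. It maps $\operatorname{div}U$ to a function of $L^2$ norm $O(1)$, and so contributes $O(\eta)$. The remaining part $R_0=\int_0^1k_s*\,ds/s$ is self-adjoint and has a bounded multiplier.

**Step 3: Renormalization.** Let $E(a,b)=a-b+b\log(b/a)$. Then $\partial_bE=\log(b/a)$ and $E-b\,\partial_bE=a-b$. Since $U\cdot\nabla j=jq-j\operatorname{div}U$, for every constant $a>0$ we have
$$(a-j)\operatorname{div}U=\operatorname{div}\big(E(a,j)U\big)-jq\log(j/a).$$
Subtract the case $a=1$ from the case $a=j(x)$:
$$(j(x)-1)\operatorname{div}U=\operatorname{div}\big(E(j(x),j)U\big)-\operatorname{div}\big(E(1,j)U\big)+jq\log j(x).$$
Here $x$ is a parameter. Evaluate at $y$, multiply by $\varsigma(x)k_s(x-y)/s$, and integrate in $x$, $y$ and $s\in(0,1)$. We obtain
$$\int\varsigma(j-1)R_0\operatorname{div}U=\int_0^1\Pi_s\frac{ds}s+\int\nabla(R_0\varsigma)\cdot U\,E(1,j)+\int\varsigma\log j\;R_0(jq),$$
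where
$$\Pi_s=\iint\nabla k_s(x-y)\cdot U(y)\,\varsigma(x)\,E(j(x),j(y))\,dx\,dy .$$
The last two integrals in the identity are $O(\eta)$ by Cauchy–Schwarz.

**Step 4: Symmetrization.** Write $E_{xy}=E(j(x),j(y))$. Since $\nabla k_s$ is odd, $2\Pi_s$ is the integral of $\nabla k_s(x-y)$ against
$$\varsigma(x)\big(U(y)-U(x)\big)E_{xy}+\big(\varsigma(x)-\varsigma(y)\big)U(x)E_{xy}+\varsigma(y)U(x)\big(E_{xy}-E_{yx}\big).$$
On $[3/4,5/4]^2$, Taylor's formula gives $E(a,b)=(a-b)^2/(2a)+O(|a-b|^3)$. So for $|x-y|\le s$,
$$|E_{xy}|\le C\omega(s)^2,\qquad |E_{xy}-E_{yx}|\le C\omega(s)^3 .$$
Now use (2), $\|\nabla_y\varsigma\|_2\le|y|$ and $\|\nabla k_s\|_1=C/s$. Cauchy–Schwarz yields
$$|\Pi_s|\le C\big(\omega(s)^3/s+\omega(s)^2\big).$$
Finally, $\omega^2/s\le\omega^3/s^2+\omega$ and $\omega\le2\eta$. Integrating against $ds/s$ proves the lemma. □

We now prove the theorem. Fix $t$; all constants below are uniform in $t$. Note that $j=|\det DS|$ and $|j-1|\le d\varepsilon\le1/4$. Put
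$$\varsigma=\sigma_t\circ S,\qquad \mu=\tilde\rho_t=j\varsigma^4,\qquad u=\tilde v_t,\qquad w=(DS)^{-1}(v\circ S).$$
Since $S$ is bi-Lipschitz with constants near one, $\varsigma$ is bounded in $H^1$ and in $W^{1,\infty}$.

**Step 1: Least action.** Both $u$ and $w$ transport $\tilde\rho_t$, so $u-w$ is orthogonal to gradients in $L^2(\mu)$. Hence $u$ is the orthogonal projection of $w$ onto the closure of gradients. The field $\tilde Gw=\nabla(\varphi\circ S)$ is a gradient. Therefore
$$\|u\|_{L^2(\mu)}\le\|w\|_{L^2(\mu)}\le C,\qquad \|u-w\|_{L^2(\mu)}\le\|\tilde Gw-w\|_{L^2(\mu)}\le C\varepsilon .\tag{3}$$
On $\{\mu>0\}$, the field $u$ is locally an $L^2$ limit of gradients, so $\operatorname{curl}u=0$ there. This proves that $\tilde{\mathbf B}$ is symmetric.

**Step 2: The main term.** Split
$$\int\mu\,Du=\int\varsigma^4Du+\int\varsigma^4(j-1)Du .$$
Integrate the first term by parts. Then use (3) and $\nabla\varsigma^4=4\varsigma^3\nabla\varsigma$ to replace $u$ by $w$. With $F=DT$, a change of variables gives
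$$\int\varsigma^4Du=-\int w\otimes\nabla\varsigma^4+O(\varepsilon)=-\int(Fv)\otimes(F^{-\top}\nabla\rho_t)\,|\det F|\,dz+O(\varepsilon).$$
We have $F^{-\top}=F+O(\varepsilon)$ and $|\det F|=1+O(\varepsilon)$. The sign of $\det F$ is constant. Apply rigidity on a ball containing $\Sigma$, after a reflection if needed. It gives $Q\in O(d)$, independent of $t$, with $\|F-Q\|_{L^2}\le C\varepsilon$ on that ball. Thus
$$\int\varsigma^4Du=Q\Big(\int\rho_tDv\Big)Q^\top+O(\varepsilon).\tag{4}$$

**Step 3: The rough term.** Let $U=\varsigma^3u$. The continuity equation reads $\operatorname{div}(\varsigma jU)=-4j\varsigma^3(\partial_t\sigma_t)\circ S$. Consequently,
$$j^{-1}\operatorname{div}(jU)=-\varsigma^2\big(u\cdot\nabla\varsigma+4(\partial_t\sigma_t)\circ S\big),\qquad \operatorname{curl}U=3\varsigma^2(u\otimes\nabla\varsigma-\nabla\varsigma\otimes u).$$
These identities also hold where $\varsigma=0$, since both sides vanish there. By (3), $\|\varsigma^2u\|_2\le C$, so Lemma 7 applies with $\Lambda\le C$. Moreover,
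$$\int\varsigma^4(j-1)Du=\int\varsigma(j-1)DU-3\int(j-1)\varsigma^3u\otimes\nabla\varsigma ,$$
and the last term is $O(\varepsilon)$. Combine this with (4) and integrate against $\pi$ to obtain (1).

**Step 4: The trace.** Test the continuity equation with $\log(\mu+\beta)$ and let $\beta\downarrow0$. Dominated convergence applies because $\partial_t\tilde\rho_t=O(\varsigma^3)$. We get
$$-\int\mu\operatorname{div}u=\int\partial_t\tilde\rho_t\log\mu=\int\partial_t\rho_t\,\big(\log\rho_t+\log j\circ T\big)\,dz .$$
For the reference, the same formula holds with $j=1$. The difference is $O(\varepsilon)$. □

### A.2 Proof of Proposition 5

Replacing $(\varphi,a_i)$ by $(-\varphi,-a_i)$ reverses both vector fields and changes the signs of $\mathbf B$, $\tilde{\mathbf B}$ and $H(a)$. The argument below uses the densities only through $\rho$ and $\Sigma$. We may therefore assume $Dh\,v=e_1$. We may also assume $\det Dh>0$.

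The *shadow* of a subset of the tube consists of the points reached from it by moving in the direction $+e_1$ in the coordinates $h$. Write
$$\tilde v=\nabla\tilde\varphi=v+\tau w(z,z/\delta),\qquad w=w_0+\delta w_1,$$
where
$$w_0=\sum_ia_i(z)\nabla f_i(\vartheta),\qquad w_1=\sum_if_i(\vartheta)\nabla a_i(z).$$
We will construct flow-box coordinates $\tilde h$ for $\tilde v$ that are close to $h$.

**Step 1: Approximate coordinates.** Let $\mathcal T_n$ be the space of finite sums $R=\sum_kR_k(z)e^{ik\cdot\vartheta}$ with smooth coefficients supported in $A$. On $A_i$ we allow only frequencies that are sums of at most $n$ of the vectors $\pm k^i_c$.

For $R\in\mathcal T_n$ with $n\le12$, define $PR=b+\delta\chi$ as follows.

- The function $b(z)$ solves $v\cdot\nabla b=R_0$, by integration from the left end of the tube. It is supported in the shadow of $A$.
- The function $\chi=\sum_{k\ne0}R_k\,e^{ik\cdot\vartheta}/(i\,v\cdot k)$ belongs to $\mathcal T_n$, by nonresonance.

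On functions evaluated at $\vartheta=z/\delta$, differentiation along $\tilde v$ is the operator $L=(v+\tau w)\cdot(\nabla_z+\delta^{-1}\nabla_\vartheta)$. We have $LPR=R+\mathcal ER$, where
$$\mathcal ER=\tau w\cdot\nabla_zb+\delta\,v\cdot\nabla_z\chi+\tau w\cdot(\nabla_\vartheta+\delta\nabla_z)\chi .$$
This is a polynomial in $(\tau,\delta)$ with no constant term and with coefficients in $\mathcal T_{n+1}$.

Let $R^0=Lh-e_1=\tau\,Dh\,w$, and define componentwise
$$h^*=h-P\sum_{n=0}^{11}(-\mathcal E)^nR^0 .$$
The sum telescopes, giving
$$Lh^*=e_1+\mathcal E^{12}R^0 .\tag{5}$$
Every monomial of the remainder has degree at least $13$ in $(\tau,\delta)$.

From now on write $h^*=h+b(z)+\delta\chi(z,\vartheta)$. Both $b$ and $\chi$ are polynomials in $(\tau,\delta)$ divisible by $\tau$. Since $R^0$ has no zero frequency and $\delta\le\tau$,
$$b=O(\tau^2),\qquad \chi=\tau\,Dh\,Y+O(\tau^2),$$
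with all derivatives in $(z,\vartheta)$. Here $Y$ vanishes off $A$, and on $A_i$, with $p_c=v(z)\cdot k_c^i$,
$$Y=-a_i\sum_c\frac{k^i_c}{p_c}\cos(k^i_c\cdot\vartheta).$$
Setting $\vartheta=z/\delta$, we obtain
$$Dh^*=Dh\,(I+\tau\nabla_\vartheta Y)+O(\tau^2),\qquad D^2h^*=D^2h+\frac\tau\delta Dh\,\nabla_\vartheta^2Y+O(\tau^2/\delta).\tag{6}$$

**Step 2: Exact coordinates.** In the coordinates $h$, the difference $h^*-h$ vanishes off the shadow of $A$ and is constant along $e_1$ to the right of $A$. It therefore extends to $\mathbb R^d$, where it is $O(\tau)$ in $C^1$. So $h^*$ is a change of coordinates.

In the coordinates $h^*$, the field $\tilde v$ is $e_1+r$. The function $r$ is supported in $h^*(A)$, and (5) and (6) give $\|r\|_{C^2}=O(\tau^{13}\delta^{-2})$.

Fix $c_0$ to the left of this support. Let $\Psi^{-1}(y_1,y')$ be the point reached from $(c_0,y')$ by following $e_1+r$ for time $y_1-c_0$. Orbits cross the support of $r$ in bounded time. Gronwall's inequality, applied to the orbit and its first two variational equations, gives
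$$\|\Psi^{-1}-\mathrm{id}\|_{C^2}=O(\|r\|_{C^2}).$$
Thus $\Psi^{-1}$ is a diffeomorphism, and its inverse $\Psi$ satisfies the same bound. It is the identity off the shadow of $\operatorname{supp}r$, and $D\Psi\,(e_1+r)=e_1$. Hence $\tilde h=\Psi\circ h^*$ satisfies
$$D\tilde h\,\tilde v=e_1,\qquad \|\tilde h-h^*\|_{C^2}=O(\tau^{13}\delta^{-3})=O(\tau^4).\tag{7}$$

**Step 3: Cutting off outside the population.** Choose a smooth function $\zeta$ that passes from $1$ to $0$ within a compact subinterval of the last third of $\mathcal J$. Define
$$S=h^{-1}\circ\big(h+\zeta(h_1)(\tilde h-h)\big).$$
For small $\tau$, this is well defined and equals the identity outside a fixed compact subset of $O$. Extend it by the identity to $\mathbb R^d$.

Where $\zeta$ varies, $\tilde h-h=O(\tau^2)$ in $C^2$. Differentiate $h\circ S$ twice and use (6) and (7):
$$S=\mathrm{id}+O(\tau^2),\qquad DS=I+\tau\nabla_\vartheta Y+O(\tau^2),\qquad D^2S=\frac\tau\delta\nabla_\vartheta^2Y+O(\tau^2/\delta).$$
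Both $\nabla_\vartheta Y$ and $\nabla_\vartheta^2Y$ have operator norm at most $\Gamma$. This proves item 1, and shows that $S$ is a global diffeomorphism.

By (7), the identity $DS\,\tilde v=v\circ S$ holds outside a fixed compact set $Z$ lying over the last third of $\mathcal J$. This set has positive distance from $\Sigma$. Since $T=\mathrm{id}+O(\tau^2)$, it also misses $T(\Sigma)$. This proves item 2.

For item 4, let $\mathcal I'$ be the part of $\mathcal I$ to the left of the midpoint of $\mathcal J$. Use the chart $h\circ S$ on $T(h^{-1}(\mathcal I'\times\Omega))$, with exit interval $\mathcal J\cap\mathcal I'$. For small $\tau$ this domain contains $A$ and misses $Z$, so it is an exit tube.

**Step 4: The density to second order.** Work on one ball $A_i$ and drop the index $i$. Define $\varrho$ by $\rho=(\varrho\circ h)\det Dh$. On $A_i$, the new pooled density is $\tilde\rho=(\varrho\circ\tilde h)\det D\tilde h$.

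Let $b^\circ,\chi^\circ$ be the polynomials $b,\chi$ evaluated at $\delta=0$. Put
$$N=Dh+Db^\circ+\nabla_\vartheta\chi^\circ,\qquad m(z,\vartheta)=\varrho(h+b^\circ)\det N .$$
Since $\tau^4\le\tau\delta$, equation (7) gives
$$\tilde\rho(z)=m(z,z/\delta)+O(\tau\delta),\qquad m=\rho+\tau m_1+\tau^2m_2+O(\tau^3).\tag{8}$$
Here $m_1,m_2$ are trigonometric polynomials in $\vartheta$ with smooth coefficients. Writing $\vartheta_c=k_c\cdot\vartheta$, we have
$$m_1=\rho\operatorname{div}_\vartheta Y=\rho a\sum_c\frac{\sin\vartheta_c}{p_c},\qquad w_0=-a\sum_ck_c\sin\vartheta_c .$$

The polynomial identity (5), at $\delta=0$, reads $N(v+\tau w_0)=e_1+O(\tau^{13})$. For fixed $z$, the matrix $N$ is the Jacobian of a map of $\vartheta$. Piola's identity therefore gives $\operatorname{div}_\vartheta(\det N\;N^{-1}e_1)=0$. It follows that $\operatorname{div}_\vartheta\big(m(v+\tau w_0)\big)=O(\tau^{13})$. At order $\tau^2$,
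$$v\cdot\nabla_\vartheta m_2=-\operatorname{div}_\vartheta(m_1w_0).\tag{9}$$

Let $\{c,c',c''\}=\{1,2,3\}$. Since the triad sums to zero,
$$\sin\vartheta_{c'}\sin\vartheta_{c''}=\tfrac12\cos(\vartheta_{c'}-\vartheta_{c''})-\tfrac12\cos\vartheta_c .$$
The part of $m_1w_0$ with frequency $\pm k_c$ is therefore
$$\frac{\rho a^2}2\Big(\frac{k_{c'}}{p_{c''}}+\frac{k_{c''}}{p_{c'}}\Big)\cos\vartheta_c .$$
Its other frequencies have length $0$, $\sqrt3$ or $2$. Use $k_c\cdot k_{c'}=k_c\cdot k_{c''}=-1/2$ and $p_{c'}+p_{c''}=-p_c$ in (9). The part of $m_2$ with frequency $\pm k_c$ is
$$-\frac{\rho a^2}{4p_{c'}p_{c''}}\cos\vartheta_c .$$
Let $\langle\cdot\rangle$ denote the zero Fourier coefficient in $\vartheta$. Since $D^2f=-\sum_ck_c\otimes k_c\cos\vartheta_c$, we conclude that
$$\langle D^2f\rangle=0,\qquad \langle m_1D^2f\rangle=0,\qquad \langle m_2\,aD^2f\rangle=\rho a^3\Theta(v).\tag{10}$$

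**Step 5: The feedback matrix.** We have
$$D^2\tilde\varphi=D^2\varphi+\frac\tau\delta\sum_ia_iD^2f_i+\tau\sum_i(\nabla a_i\otimes\nabla f_i+\nabla f_i\otimes\nabla a_i)+O(\tau\delta),$$
with the $f_i$ and their derivatives evaluated at $z/\delta$. For a fixed smooth compactly supported coefficient and $k\neq0$, the integral against $e^{ik\cdot z/\delta}$ is $O(\delta^2)$, by two integrations by parts.

Integrate the expansion against $\tilde\rho$, term by term.

- The first term gives $\int\rho\,(D^2\varphi)\circ T=-\mathbf B+O(\tau^2)$.
- By (8) and (10), the second gives $-(\tau^3/\delta)H(a)+O(\tau^4/\delta+\tau^2)$.
- The remaining terms give $O(\tau^2)$, since $\tilde\rho=\rho+O(\tau)$ and $\nabla f_i$ has no zero frequency.

Finally, $\delta\le\tau^{3/2}$ implies $\tau^4/\delta+\tau^2=O(\tau^{1/2}\cdot\tau^3/\delta)$. This proves item 3. □

### A.3 Proofs of Lemma 6 and Theorem 2

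*Proof of Lemma 6.* Take $z_0$ with $\rho(z_0)>0$ whose orbit reaches a point outside $\Sigma$. Then $p=v(z_0)\ne0$. The orbit segment is an embedded arc, because $\varphi$ is strictly monotone along it. A sufficiently thin flow box around it is an exit tube for a small closed neighbourhood of $z_0$.

Let $e=p/|p|$ and let $e'\perp e$ be a unit vector. Consider the triad
$$k_c=\cos(\psi+2\pi c/3)\,e+\sin(\psi+2\pi c/3)\,e' .$$
It is nonresonant at $p$ for all but finitely many angles $\psi$ modulo $2\pi$. The product-to-sum formulas give
$$\sum_cp_c\,k_c\otimes k_c=\frac{3|p|}4\Big[\cos3\psi\,(e\otimes e-e'\otimes e')+\sin3\psi\,(e\otimes e'+e'\otimes e)\Big].$$
As $e'$ and the admissible $\psi$ vary, these matrices span $\mathrm{Sym}_0$. Choose nonresonant triads for which the $\Theta_i(p)$ form a basis.

Take disjoint balls $A_i$ close to $z_0$, and nonzero smooth bumps $\beta_i\ge0$ supported in them. By continuity, nonresonance holds on each ball, and the matrices $\int\rho\beta_i^3\Theta_i(v)$ still form a basis. Put $a_i=c_i\beta_i$. Since each $c_i^3$ can be any real number, $H(a)$ can be any element of $\mathrm{Sym}_0$. □

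*Proof of Theorem 2.* Fix balls, triads and amplitudes with $H(a)=H$. For large $n$, apply Proposition 5 successively $n$ times with these same choices. At step $m$, use parameters $\tau_m$ and $\delta_m=n\tau_m^3$, and call the resulting diffeomorphism $S^m$. Item 4 supplies the exit tube for the next step.

Choose $\tau_1\le1/n$ and $\tau_m\le\tau_{m-1}/2$. Take each $\tau_m$ small enough, given the previous steps, that:

- the proposition applies, and the $O(\tau_m^{1/2})$ term in item 3 has norm at most $1/n$;
- $\|S^m-\mathrm{id}\|_\infty\le2^{-m}/n$;
- the velocity and the pooled density change on $A$ by at most $2^{-m}/n$ in the uniform norm.

All velocities and pooled densities then stay within $1/n$ of the original ones on $A$. So nonresonance persists. The constants $\Gamma$ remain bounded and the matrices $H(a)$ equal $H+O(1/n)$, because both depend continuously on these uniform data. As $\tau_m^3/\delta_m=1/n$, the final feedback matrix is
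$$\tilde{\mathbf B}_n=\mathbf B+\sum_{m=1}^n\frac1n\big(H+O(1/n)\big)=\mathbf B+H+O(1/n).$$

Let $S_n=S^1\circ\dots\circ S^n$. By item 2, the decoder $\Phi\circ S_n$ and the final gradient field reproduce the reference data and trajectories.

Item 1 and $\sum_m\tau_m\le2/n$ give $\|S_n-\mathrm{id}\|_{C^1}=O(1/n)$. They also show that every partial composition is $2$-Lipschitz for large $n$. For $|x-y|=s$, the chain rule then gives
$$|DS_n(x)-DS_n(y)|\le C\sum_m\tau_m\min(1,s/\delta_m)=Cn^{-1/3}\sum_m\delta_m^{1/3}\min(1,s/\delta_m).$$
Since $\delta_{m+1}\le\delta_m/8$, the terms with $\delta_m\le s$ and those with $\delta_m>s$ are each dominated by a geometric series with sum $O(s^{1/3})$. Hence $[DS_n]_{1/3}=O(n^{-1/3})$. □

### A.4 Proof of Theorem 3

**Upper bounds.** Let $\alpha>1/3$ and $\delta=(\varepsilon/K)^{1/\alpha}$. We have $\omega(s)\le C\min(\varepsilon,Ks^\alpha)$. Splitting the integral at $\delta$,
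$$\int_0^1\frac{\omega(s)^3}{s^2}\,ds\le C\,\frac{3\alpha}{3\alpha-1}\,\frac{\varepsilon^3}\delta=C_\alpha K^{1/\alpha}\varepsilon^{3-1/\alpha}.$$
Theorem 1 gives both upper bounds.

**Lower bounds.** Let $\mathbf B^\circ$ denote the traceless part of $\mathbf B$. Orthogonal conjugation preserves its norm, so
$$\Delta\ge|\tilde{\mathbf B}^\circ|-|\mathbf B^\circ| .\tag{11}$$

Suppose $\alpha\le1/3$. The competitors of Theorem 2 satisfy $\|\tilde G-I\|_\infty+[\tilde G]_\alpha\to0$, so they eventually meet both constraints. Since $H$ is arbitrary, (11) gives $W_\alpha=\infty$.

Suppose $1/3<\alpha\le1/2$. Take $H=\mathbf B^\circ$ if this is nonzero, and any nonzero $H\in\mathrm{Sym}_0$ otherwise. Apply Lemma 6 and Proposition 5. By item 1, there is a constant $C_1$ such that the distortion is at most $C_1\tau$ and $[\tilde G]_\alpha\le C_1\tau\delta^{-\alpha}$. Choose
$$\tau=\varepsilon/C_1,\qquad \delta=(\varepsilon/K)^{1/\alpha}.$$
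Both constraints hold. Since $2\le1/\alpha<3$, we also have $\tau^3\le\delta\le\tau^{3/2}$ for small $\varepsilon$. Item 3 and (11) give
$$\Delta\ge\frac{|H|}2\,\frac{\tau^3}\delta=c\,K^{1/\alpha}\varepsilon^{3-1/\alpha}.\qquad\square$$

### A.5 Proof of Remark 2

Choose a unit vector $k$ and $a\in C_c^\infty$ with $\lambda=\int\rho a^2(v\cdot k)\ne0$. Take a unit vector $e'\perp k$, and let $u(s)=k\cos s+e'\sin s$. With $\delta=\tau^2$, set
$$T(z)=z+\tau\delta\,a(z)\,u(k\cdot z/\delta),\qquad F=DT,\qquad \tilde v=(Fv)\circ T^{-1}.$$
The model $(\Phi\circ T^{-1},T_\#\rho_t,\tilde v)$ has the reference data and trajectories. Its distortion is $O(\tau)$, and $[\tilde G]_{1/2}=O(\tau\delta^{-1/2})=O(1)$.

Let $\partial_v$ denote differentiation along $v$. Then $(D\tilde v)\circ T=(\partial_vF)F^{-1}+F\,Dv\,F^{-1}$, and
$$(\partial_vF)F^{-1}=\frac\tau\delta\,a\,(v\cdot k)\,u''\otimes k-a^2(v\cdot k)(k\cdot u')\,u''\otimes k+O(\tau).$$
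The first term oscillates, and its integral against $\rho$ tends to zero. The mean of $(k\cdot u')u''$ is $e'/2$. Hence
$$\tilde{\mathbf B}\to\mathbf B+\tfrac\lambda2\,e'\otimes k .$$
This limit is not symmetric, whereas every $Q\mathbf BQ^\top$ is. So $\Delta$ stays bounded away from zero. □
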